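\documentclass[11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
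\newcommand{\M}{\mathcal M^{N\times N}}
\newcommand{\Msk}{\mathcal M^{N\times N}_{skew}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title[Unstable equilibria and linearization]{Unstable equilibria in finite elasticity\\ and linearization of compressive traction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under compressive dead loads the minimizers of the pure traction problem do not approach the solution of linear elasticity, and the implicit function theorem, which could supply other equilibria, requires smooth data. We prove that such equilibria exist on Lipschitz domains, with measurable coefficients and square integrable forces, for polyconvex energies which blow up as the volume ratio tends to zero. For every equilibrated load with no axis of equilibrium, the linear solution is the strong $H^1$ limit of the rescaled displacements of almost everywhere injective equilibria. For an arbitrary load, every nondegenerate critical point of the Betti function generates equilibria, whatever its index. This extends existence theorems of Stoppelli and of Chillingworth, Marsden and Wan to data for which no regularity theory is available. The proof rests on a min-max principle that needs no Palais--Smale condition. The same principle replaces the implicit function theorem at unstable prestressed states with mixed boundary conditions.
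\end{abstract}

\maketitle
\tableofcontents
\begin{flushleft}
{\bf AMS Classification Numbers (2020):} 74B20, 74G22, 74G35, 49J35, 49J45.
\end{flushleft}

\section{Introduction}

The subject of this article is the set of equilibria, stable or not, of the functional
\begin{equation}\label{Jh}
\J_h(y):=\int_\Omega \W(x,\nabla y)\,dx-h\,\LL(y)
\end{equation}
for small $h>0$. Here $N=2,3$, the bounded Lipschitz domain $\Omega\subset\R^N$ is a natural state of a hyperelastic body, and the deformation $y$ is subject to no boundary condition. The stored energy $\W$ is measurable in $x$, polyconvex in $\nabla y$, and blows up as $\det\nabla y\to0$. The dead load $\LL$ is a continuous linear functional on $H^1(\Omega;\R^N)$, typically
\[
\LL(v)=\int_{\partial\Omega}f\cdot v\,d\mathcal H^{N-1}+\int_\Omega g\cdot v\,dx,\qquad f\in L^2(\partial\Omega;\R^N),\quad g\in L^2(\Omega;\R^N).
\]
It is called \emph{equilibrated} if it vanishes on infinitesimal rigid displacements. In that case the substitution $y=x+hv$ leads formally to the functional of linear elasticity
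\[
\mathcal E(v):=\Q(v)-\LL(v),\qquad \Q(v):=\int_\Omega\V_0(x,\E(v))\,dx,
\]
where $\E(v)=\sym\nabla v$ and $\V_0(x,B)=\frac12D^2\W(x,I)[B,B]$. We ask whether the minimizers of $\mathcal E$ approximate actual equilibria of \eqref{Jh}.

\medskip
The question is motivated by the work of Maddalena, Percivale and Tomarelli \cite{MPT1,MPT2}. They found that the variational limit of the rescaled energies is
\begin{equation}\label{F}
\F(v):=\min_{A\in\Msk}\int_\Omega\V_0\big(x,\E(v)-\tfrac12A^2\big)\,dx-\LL(v),
\end{equation}
and that $\F$ and $\mathcal E$ have the same minimizers, under the compatibility condition
\begin{equation}\label{comp}
\LL(A^2x)<0\qquad\text{for every skew-symmetric }A\neq0 .
\end{equation}
If the inequality is reversed for some $A$, as it is under uniform compression, then $\inf\F=-\infty$, because the body gains energy by turning over. They therefore suggested confining linear elasticity to the loads which satisfy \eqref{comp}, and describing the other cases by critical points of $\F$. The existence of these critical points was left open in \cite{MPT2}.

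Later variational work, which like \cite{MPT1} builds on \cite{DNP,FJM}, also deals with minimizers. Maor and Mora \cite{MM} and Mainini and Percivale \cite{MP} linearize about the rotations that maximize the work of the load. For a compressive load this is the overturned configuration. Mainini, Ognibene and Percivale \cite{MOP} recover the minimizers of $\mathcal E$ without \eqref{comp} by prescribing the average curl of $y$. This constraint carries a Lagrange multiplier, that is, an additional couple which holds the body in place.

For smooth data there is a classical theory of all equilibria near rigid motions. Stoppelli \cite{St} justified the expansion of Signorini \cite{Si} for loads with no axis of equilibrium. Chillingworth, Marsden and Wan \cite{CMW1,CMW2} reduced the general case to the critical points of the \emph{Betti function}, which is the linear elastic energy as a function of the orientation of the load, and found up to forty solutions; see also \cite{MW}. These results use the implicit function theorem in spaces where the strain is bounded. They do not apply to a body with a re-entrant corner, to a general composite, or to forces in $L^2$, since then even the linear solution may have unbounded strain (see \cite[Chapter 6]{Ci} for the scope of that method). Standard critical point theory does not apply either. The energy is infinite on a dense set, and even for smooth polyconvex integrands bounded sets of critical points need not be compact \cite{MSv,Sz}. Finding methods that produce equilibria other than global minimizers is Problem 9 in Ball's list \cite{B02}.

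\medskip
In the present paper we construct these equilibria without any regularity theory.

In Section \ref{seclimit} we answer the question of \cite{MPT2}. The functional $\F$ has a critical point if and only if \eqref{comp} holds with weak inequality or the load has an axis of equilibrium (Proposition \ref{critF}). In particular it has none under uniform compression.

Section \ref{secprel} collects the assumptions, the known results we use, and an expansion of the energy. Section \ref{secminmax} contains the min-max principle.

In Section \ref{secmain} we prove the main result, Theorem \ref{main}. Equilibria with stored energy $O(h^2)$ can accumulate only at critical points of the Betti function, and every nondegenerate critical point is reached by equilibria for all small $h$. Thus, if $\LL$ has no axis of equilibrium, there are equilibria $x+hv_h$ such that $v_h$ converges strongly in $H^1$ to a minimizer of $\mathcal E$, regardless of the sign in \eqref{comp} (Corollary \ref{stoppelli}). Linear elasticity is therefore valid under compression as well, where it describes an unstable equilibrium. After a correction of order $h^2$ to the forces, every equilibrated load is covered (Corollary \ref{allloads}). Every homogeneous isotropic Lipschitz body in $\R^3$ which meets our assumptions admits small loads with at least forty equilibria (Example \ref{forty}).

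Finally, in Section \ref{secift} we turn to prestressed states and mixed boundary conditions. A nondegenerate equilibrium that satisfies a G\aa rding inequality persists under every small perturbation of the load in $(H^1)^*$, whatever its Morse index (Theorem \ref{ift}).

\medskip
The method consists in exchanging the usual order of two operations. Minimizing over deformations with a given orientation leaves a function on $SO(N)$ which need not be differentiable, since minimizers need not be unique, and its saddle points need not be equilibria. We instead compose each deformation with a finite dimensional family of smooth diffeomorphisms of the ambient space, which rotate the body and also add an approximation of its linear response. We \emph{first maximize} over the unstable parameters of this family. The energy is strictly concave in them, however irregular the deformation is, and the maximum is lower semicontinuous. We then minimize by the direct method.

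Eliminating concave variables is the idea of the saddle point reduction for semilinear equations \cite{Am,CL}. Variations by outer composition are taken from \cite{B02}, and Mora and Scardia \cite{MS} used them to pass to the limit in equilibria that are assumed to exist. Saddle points of $\Gamma$-limits are studied in \cite{JS} under a Palais--Smale condition. When there is no axis of equilibrium, one could also minimize under the zero moment condition of Beatty \cite{Be} (see also \cite{B77}), whose multiplier vanishes in exactly that case.

\section{Structural properties of the limit problem}\label{seclimit}

Throughout, $\Omega\subset\R^N$, $N=2,3$, is a bounded connected open set with Lipschitz boundary and barycenter at the origin. The letter $x$ also denotes the identity map. Matrices carry the Euclidean scalar product. We write $H^1$ for $H^1(\Omega;\R^N)$, and $\|\cdot\|$ for the norm of this space or of its dual.

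In this section the forms $\V_0(x,\cdot)$ are uniformly bounded and uniformly positive definite on symmetric matrices, $\Q(u,v)$ is the symmetric bilinear form with $\Q(v,v)=\Q(v)$, and $\LL\in(H^1)^*$ vanishes on constants. By Korn's inequality $\Q^{1/2}$ is an equivalent norm on
\[
H_0:=\Big\{w\in H^1:\ \int_\Omega w\,dx=0,\ \int_\Omega\skw\nabla w\,dx=0\Big\},
\]
which is a complement of the space of infinitesimal rigid displacements. For $R\in\M$ we define $u_R\in H_0$, depending linearly on $R$, by
\begin{equation}\label{uR}
2\Q(u_R,w)=\LL(Rw)\qquad\forall\,w\in H_0 .
\end{equation}
If $\LL$ is equilibrated, then $u_I$ minimizes $\mathcal E$. Moreover the bilinear form $\LL(ABx)$ on $\Msk$ is then symmetric, since $AB-BA$ is skew-symmetric.

\begin{definition}
An equilibrated load \emph{has an axis of equilibrium} if the quadratic form $A\mapsto\LL(A^2x)$ on $\Msk$ is degenerate.
\end{definition}

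By a critical point of $\F$ we mean a point where $\F$ is G\^ateaux differentiable with zero derivative.

\begin{proposition}\label{critF}
Let $\LL$ be equilibrated. Then $\F$ has a critical point if and only if $\LL(A^2x)\le0$ for every $A\in\Msk$ or $\LL$ has an axis of equilibrium.
\end{proposition}

\begin{proof}
We may work in the Hilbert space $(H_0,\Q)$, where $\F=\dist^2(\cdot,K)-\LL$ and $K$ is the closed cone $\{\frac12A^2x:A\in\Msk\}$.

Let $v$ be critical and let $z=\frac12A^2x$ be a point of $K$ nearest to $v$. The smooth functional $\Q(\cdot-z)-\LL$ touches $\F$ from above at $v$, so $2\Q(v-z,\cdot)=\LL$. The minimality of $z$ then reads
\[
\LL(z'-z)\le\Q(z'-z)\qquad\forall\,z'\in K .
\]
If $A=0$, scaling $z'$ gives $\LL\le0$ on $K$. If $A\ne0$, take $z'=\frac12(A+tB)^2x$ and let $t\to0^\pm$. We get $\LL((AB+BA)x)=0$ for every $B\in\Msk$, so there is an axis of equilibrium.

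Conversely, let $\LL\le0$ on $K$. Since $\F(v)=\min_{z\in K}\{\mathcal E(v-z)-\LL(z)\}$, we have $\mathcal E(u_I)\le\F\le\mathcal E$, and $u_I$ is critical. Next, let $A\neq0$ lie in the kernel of the quadratic form and set $z=\frac12A^2x$. The set $K\setminus\{0\}$ is a smooth submanifold: it is a half-line if $N=2$, and consists of the maps $(\xi\otimes \xi-|\xi|^2I)x$, $\xi\ne0$, if $N=3$. By \eqref{uR}, $u_I$ is normal to it at $z$. Hence for large $t$ the squared distance from $K$ is smooth near $z+u_I/t$, and the nearest point is $z$. By homogeneity $\F$ is smooth near $tz+u_I$, and its derivative there is $2\Q(u_I,\cdot)-\LL=0$.
\end{proof}

\begin{example}\label{compression}
Let $g=0$ and $f=-n$, where $n$ is the outer unit normal. Then $\LL(A^2x)=|\Omega||A|^2$. There is no axis of equilibrium, and $\F$ has no critical point.
\end{example}

We now introduce the objects that take the place of $\F$. It costs nothing to allow a second order term in the forces, so we fix another $\LL_1\in(H^1)^*$ vanishing on constants. The main case is $\LL_1=0$. Set $\ell(R):=\LL(Rx)$ and
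\begin{equation}\label{betti}
\CC:=\{R\in SO(N):\ \LL(RAx)=0\ \ \forall A\in\Msk\},\qquad b(R):=-\Q(u_R)-\LL_1(Rx).
\end{equation}
Thus $\CC$ is the set of critical points of $\ell$ on $SO(N)$. It is also the set of rotations for which $w\mapsto\LL(Rw)$ is equilibrated, and for these rotations $u_R$ solves the corresponding linear traction problem. We call $b$ the \emph{Betti function}. Up to sign and normalization, its first term is the Betti form of \cite{CMW2}.

The structure of $\CC$ is classical \cite{CMW1}, and we need it in the following form. Let $d=2$ if $N=2$ and $d=4$ if $N=3$. Let $\pi:\Sph^{d-1}\to SO(N)$ be the double covering given by squaring unit complex numbers or by conjugation with unit quaternions. Its entries are quadratic forms, so $-\ell(\pi(\omega))=\omega\cdot M\omega$ for a symmetric $d\times d$ matrix $M$.

\begin{lemma}\label{normalform}
The connected components of $\CC$ are the projective spaces $\pi(\Sph_E)$, where $\Sph_E$ is the unit sphere of an eigenspace $E$ of $M$. Let $\kappa$ be the eigenvalue of $E$, and let $E_+$ and $E_-$ be the sums of the eigenspaces with larger and smaller eigenvalues. Then
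\[
P(e,s,t):=\pi\big(\sqrt{1-|s|^2-|t|^2}\,e+s+t\big),\qquad e\in\Sph_E,\ s\in E_+,\ t\in E_-,\ |s|^2+|t|^2<1,
\]
is a local diffeomorphism onto a neighborhood of $\pi(\Sph_E)$ in $SO(N)$, and
\begin{equation}\label{MB}
-\ell(P(e,s,t))=\kappa+q_+(s)-q_-(t)
\end{equation}
with positive definite quadratic forms $q_\pm$ on $E_\pm$.
\end{lemma}

\begin{proof}
The critical points of $\omega\cdot M\omega$ on the sphere are the unit eigenvectors of $M$. The variables $(e,s,t)$ are coordinates on $\Sph^{d-1}\setminus E^\perp$, and \eqref{MB} holds with $q_+(s)=s\cdot(M-\kappa)s$ and $q_-(t)=t\cdot(\kappa-M)t$.
\end{proof}

\section{Preliminary results on the nonlinear energy}\label{secprel}

The density $\W:\Omega\times\M\to[0,+\infty]$ equals $+\infty$ where $\det F\le0$. Where $\det F>0$ it is \emph{polyconvex}: $\W(x,F)=G(x,F,\cof F,\det F)$, with $G$ measurable in $x$ and convex on $\M\times\M\times(0,\infty)$. For a.e.\ $x$ we assume that $\W(x,\cdot)$ is of class $C^2$ on $\{\det F>0\}$ and tends to $+\infty$ as $\det F\to0^+$. We also assume that there are $p>N$ and $c,C>0$ such that, for a.e.\ $x$ and $\det F>0$,
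\begin{gather}
\W(x,RF)=\W(x,F)\qquad\forall R\in SO(N),\label{H1}\\
\W(x,F)\ge c|F|^p-C,\qquad \W(x,I)\le C,\label{H2}\\
|D\W(x,F)\cdot BF|+|D^2\W(x,F)[BF,BF]|\le C\,(1+\W(x,F))\qquad\forall\,|B|\le1.\label{H3}
\end{gather}
These \emph{structural conditions} are in force in the rest of the paper. The bound on $D\W$ is the one used in \cite{B02}, and the bound on $D^2\W$ is its second order analogue. Both hold for positive combinations of powers of $|F|$, $|\cof F|$ and $\det F$. In Section \ref{secmain} we also require the reference configuration to be a natural state:
\begin{equation}\label{H4}
\W(x,I)=0,\qquad \W(x,F)\ge c\dist^2(F,SO(N)).
\end{equation}
A density with all these properties is
\begin{equation}\label{model}
\W(F)=|F|^4+\frac{4N}{\det F}-N^2-4N ,
\end{equation}
and it may be multiplied by any measurable function of $x$ lying between two positive constants.

To treat mixed problems at the same time, fix a closed set $\Gamma\subset\partial\Omega$. Pure traction is the case $\Gamma=\emptyset$. Set $\I(y):=\int_\Omega\W(x,\nabla y)\,dx$ and
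\[
\A:=\Big\{y\in W^{1,p}(\Omega;\R^N):\ \I(y)<\infty,\ \ y=x\text{ on }\Gamma,\ \ \int_\Omega\det\nabla y\,dx\le|y(\Omega)|\Big\}.
\]
The elements of $\A$ are continuous on $\overline\Omega$. By the area formula, the last condition says that almost every point of $\R^N$ has at most one preimage.

Let $\T$ be the space of fields in $C^\infty(\R^N;\R^N)$ that vanish on $\Gamma$, let $\T_0$ be the subspace of constant fields in $\T$, and let $V$ be the closure of $\T$ in $H^1$. Every $W^{1,p}$ field vanishing on $\Gamma$ belongs to $V$, as one sees by extension, truncation and mollification. A \emph{load} is an element of $(H^1)^*$ that vanishes on $\T_0$.

\begin{definition}\label{defeq}
A deformation $y\in\A$ is an \emph{equilibrium under the load} $\K$ if
\begin{equation}\label{EL}
\int_\Omega D\W(x,\nabla y)\nabla y^T\cdot\nabla\varphi(y)\,dx=\K(\varphi\circ y)\qquad\forall\,\varphi\in\T .
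\end{equation}
\end{definition}

This is the weak form of Cauchy's equations, with the traction condition, in the deformed configuration. It is the form derived in \cite{B02} for minimizers of energies that blow up. Since $y$ is bounded, it suffices to test with compactly supported fields. By \eqref{H1} the matrix $D\W(x,F)F^T$ is symmetric. So for $\Gamma=\emptyset$ the choice $\varphi(\xi)=A\xi$ gives the balance of moments
\begin{equation}\label{moment}
\K(Ay)=0\qquad\forall A\in\Msk .
\end{equation}

We shall use two known theorems.

\begin{theorem}[Ball \cite{B77}, Ciarlet and Ne\v cas \cite{CN}]\label{lsc}
If $y_j\in\A$, $\sup_j\I(y_j)<\infty$ and $y_j\rightharpoonup y$ in $W^{1,p}$, then $y\in\A$ and $\I(y)\le\liminf_j\I(y_j)$.
\end{theorem}

\begin{theorem}[Friesecke, James and M\"uller \cite{FJM}]\label{rigidity}
There is $C=C(\Omega)$ such that, for every $y\in H^1$,
\[
\min_{R\in SO(N)}\int_\Omega|\nabla y-R|^2dx\le C\int_\Omega\dist^2(\nabla y,SO(N))\,dx .
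\]
\end{theorem}

Integrating \eqref{H3} along paths in the connected group $\{\det>0\}$, as in \cite{B02}, we obtain
\begin{equation}\label{gronwall}
1+\W(x,BF)\le C\,(1+\W(x,F))
\end{equation}
uniformly for $B$ in a compact subset of this group. In particular $\W$, $D\W$ and $D^2\W$ are bounded on such compact sets, uniformly in $x$.

\begin{lemma}\label{smooth}
Let $\Theta_a$ be a smooth finite dimensional family of orientation preserving diffeomorphisms of $\R^N$ fixing the points of $\Gamma$, and let $y\in\A$. Then $\Theta_a\circ y\in\A$. The function $a\mapsto\I(\Theta_a\circ y)$ is of class $C^2$ and can be differentiated under the integral sign.
\end{lemma}

\begin{proof}
Locally in $a$ the matrices $\nabla\Theta_a(y(x))$ stay in a compact subset of $\{\det>0\}$. By \eqref{H3} and \eqref{gronwall}, the function $\W(x,\nabla\Theta_a(y)\nabla y)$ and its first two derivatives in $a$ are dominated by $C(1+\W(x,\nabla y))$. Composition with $\Theta_a$ preserves the other conditions defining $\A$.
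\end{proof}

Let $S(x):=D\W(x,I)$ be the prestress. Define the excess energy and its quadratic part by
\[
\X(y):=\int_\Omega\big(\W(x,\nabla y)-\W(x,I)-S\cdot(\nabla y-I)\big)dx,\qquad
\Q(v):=\frac12\int_\Omega D^2\W(x,I)[\nabla v,\nabla v]\,dx .
\]
Under \eqref{H4} we have $S=0$ and $\X=\I$, and $\Q$ is a form of the kind considered in Section \ref{seclimit}.

The quantity $h^{-2}\X(x+hw)$ is not uniformly close to $\Q(w)$ on bounded sets. The next lemma shows that its increments under smooth outer compositions are nevertheless close to those of $\Q$, together with two derivatives.

\begin{lemma}\label{expansion}
Let $C_0>0$ and let $\Psi$ be a finite dimensional space of compactly supported fields in $\T$. For $y=x+hw\in\A$ with
\begin{equation}\label{low}
\|w\|\le C_0,\qquad \X(y)\le C_0h^2,
\end{equation}
define $r_{h,y}(\psi)$, $\psi\in\Psi$, by
\begin{equation}\label{exp}
h^{-2}\X(y+h\,\psi\circ y)=h^{-2}\X(y)+2\Q(w,\psi)+\Q(\psi)+r_{h,y}(\psi).
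\end{equation}
Then, as $h\to0$, we have $r_{h,y}\to0$ in $C^2$ on bounded subsets of $\Psi$, and $\|\psi\circ y-\psi\|=O(h)$ on such subsets. Both statements are uniform with respect to $y$ satisfying \eqref{low}.
\end{lemma}

\begin{proof}
The second statement follows from
\[
|\psi\circ y-\psi|+|\nabla(\psi\circ y)-\nabla\psi|\le Ch(|w|+|\nabla w|).
\]
For the first one, $r_{h,y}$ is $C^2$ by Lemma \ref{smooth} and vanishes at $0$. So it is enough to take arbitrary sequences $h\to0$, $y_h=x+hw_h$ satisfying \eqref{low} and $\psi_h$ bounded in $\Psi$, and to show that
\[
Dr_{h,y_h}(0)[\varphi]\to0,\qquad D^2r_{h,y_h}(\psi_h)[\varphi,\varphi]\to0\qquad\forall\,\varphi\in\Psi .
\]
Set $F_h:=\nabla y_h$, $G_h:=\nabla\varphi(y_h)F_h$ and $\Omega_h:=\{|F_h-I|>1/2\}$. Outside $\Omega_h$ the integrand of $\X(y_h)$ is at least $-C|F_h-I|^2$. On $\Omega_h$ it is at least $1+|F_h|+\W(x,F_h)-C|F_h-I|^2$. Hence
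\begin{equation}\label{bad}
\int_{\Omega_h}\big(1+|F_h|+\W(x,F_h)\big)dx\le Ch^2 .
\end{equation}
Now
\begin{align*}
Dr_{h,y_h}(0)[\varphi]&=\frac1h\int_\Omega\big(D\W(x,F_h)-S\big)\cdot G_h\,dx-2\Q(w_h,\varphi),\\
D^2r_{h,y_h}(\psi_h)[\varphi,\varphi]&=\int_\Omega D^2\W\big(x,(I+h\nabla\psi_h(y_h))F_h\big)[G_h,G_h]\,dx-2\Q(\varphi).
\end{align*}
By \eqref{H3}, \eqref{gronwall} and \eqref{bad}, the set $\Omega_h$ contributes $O(h)$ to the integral term of the first line and $O(h^2)$ to that of the second.

Outside $\Omega_h$ the fields $F_h$ and $G_h$ are uniformly bounded. They converge in measure to $I$ and $\nabla\varphi$, and $|\Omega_h|\to0$. Thus the second line tends to zero by dominated convergence. In the first line, outside $\Omega_h$,
\[
h^{-1}\big(D\W(x,F_h)-S\big)\cdot G_h=\nabla w_h\cdot\mathbb A_hG_h,\qquad \mathbb A_h:=\int_0^1D^2\W\big(x,I+\theta(F_h-I)\big)\,d\theta .
\]
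By dominated convergence $\mathbf 1_{\Omega\setminus\Omega_h}\mathbb A_hG_h\to D^2\W(x,I)\nabla\varphi$ in $L^2$. Since $\nabla w_h$ is bounded in $L^2$, the first line tends to zero too.
\end{proof}

\section{A min-max principle for equilibria}\label{secminmax}

In this section $H$ is a closed subspace of $V$ on which the excess energy is locally coercive: there are $c,r>0$ such that
\begin{equation}\label{coerc}
\X(y)\ge c\|y-x\|^2\qquad\text{whenever }y\in\A,\quad y-x\in H,\quad \|y-x\|_{L^\infty}\le r .
\end{equation}
For $0<h\le1$ set
\[
Y_h:=\{y\in\A:\ y-x\in H,\ \ \|y-x\|_{L^\infty}\le r,\ \ \X(y)\le h^2\}.
\]
The elements of $Y_h$ satisfy \eqref{low} with a fixed $C_0$. By \eqref{H2} they are bounded in $W^{1,p}$, so $Y_h$ is weakly compact by Theorem \ref{lsc}. As $h\to0$ they tend to the identity in $H^1$, hence uniformly, because $W^{1,p}$ embeds compactly in $C(\overline\Omega)$. We fix $h_0$ such that $\|y-x\|_{L^\infty}<r$ on $Y_h$ for $h\le h_0$.

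\begin{definition}
A \emph{model saddle} $(\Sigma,m,D,q)$ consists of:
\begin{itemize}
\item a compact subset $\Sigma$ of a smooth manifold without boundary;
\item a continuous function $m$ on $\Sigma$ with $\min m=0$ and $m>0$ on the topological boundary $\partial\Sigma$;
\item a closed ball $D\subset\R^k$, $k\ge0$, centered at $0$, and a positive definite quadratic form $q$ on $\R^k$.
\end{itemize}
The boundaries $\partial\Sigma$ and $\partial D$ may be empty.
\end{definition}

\begin{proposition}\label{minmax}
For every model saddle there is $\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $h\le h_0$, let $\K$ be a load, and set $\J:=\I-\K$. Let $\Phi_a$ be orientation preserving diffeomorphisms of $\R^N$ that fix the points of $\Gamma$ and depend smoothly on $a=(\sigma,\tau)$ in a neighborhood of $\Sigma\times D$. Assume that, for some constant $c_0$ and all $a\in\Sigma\times D$, $y\in Y_h$:
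\begin{itemize}
\item[(A)] $h^{-2}\J(\Phi_a\circ y)=c_0+m(\sigma)-q(\tau)+h^{-2}\X(y)+\rho(a,y)$, where $|\rho|+|D^2_\tau\rho|\le\eps$;
\item[(B)] $V=H+\{\varphi\circ y:\varphi\in\mathcal N_a\}$, where $\mathcal N_a\subset\T$ is the space of fields
\[
(\nabla\Phi_a)^{-1}\big(\partial_a\Phi_a[\dot a]+\zeta\big),\qquad \dot a\text{ a tangent vector at }a,\quad \zeta\in\T_0 .
\]
\end{itemize}
Then there are $\bar a=(\bar\sigma,\bar\tau)\in\Sigma\times D$ and $\bar y\in Y_h$ such that $\Phi_{\bar a}\circ\bar y$ is an equilibrium under $\K$ and
\begin{equation}\label{near}
m(\bar\sigma)+h^{-2}\X(\bar y)\le2\eps,\qquad q(\bar\tau)\le2\eps .
\end{equation}
If $k\ge1$, this equilibrium is not a local minimizer of $\J$ in $W^{1,p}$.
\end{proposition}

\begin{proof}
Choose $\eps_0$ such that $2\eps_0$ is smaller than $1$, $\inf_{\partial\Sigma}m$, $\inf_{\partial D}q$ and the least eigenvalue of $q$. Set
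\[
\mathcal G(\sigma,\tau,y):=h^{-2}\J(\Phi_{\sigma,\tau}\circ y)-c_0,\qquad
\widehat{\mathcal G}(\sigma,y):=\max_{\tau\in D}\mathcal G(\sigma,\tau,y).
\]
By (A), $\mathcal G$ is strictly concave in $\tau$, so the maximum point is unique. Comparison with $\tau=0$ shows that it satisfies $q\le2\eps$. In particular it is interior to $D$.

If $\sigma_j\to\sigma$ in $\Sigma$ and $y_j\rightharpoonup y$ in $Y_h$, then $\Phi_{\sigma_j,\tau}\circ y_j$ is bounded in $W^{1,p}$ and converges uniformly to $\Phi_{\sigma,\tau}\circ y$. By Theorem \ref{lsc} each $\mathcal G(\cdot,\tau,\cdot)$ is sequentially lower semicontinuous, and so is the supremum $\widehat{\mathcal G}$. Hence $\widehat{\mathcal G}$ attains its minimum on $\Sigma\times Y_h$ at some $(\bar\sigma,\bar y)$. Let $\bar\tau$ be the corresponding maximum point. If $m(\sigma_0)=0$, then
\[
m(\bar\sigma)+h^{-2}\X(\bar y)-\eps\le\mathcal G(\bar\sigma,0,\bar y)\le\widehat{\mathcal G}(\bar\sigma,\bar y)\le\widehat{\mathcal G}(\sigma_0,x)\le\eps .
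\]
This proves \eqref{near}. Since $m$ and $\X(\bar y)$ are nonnegative, $\bar\sigma\notin\partial\Sigma$ and $\X(\bar y)<h^2$.

Let $\sigma_\lambda$ be a smooth curve equal to $\bar\sigma$ at $\lambda=0$, and let $\varphi\in\T$ satisfy $\varphi\circ\bar y\in H$. Set $y_\lambda:=\bar y+\lambda\,\varphi\circ\bar y$. We may take $\varphi$ with compact support, so that $\xi\mapsto\xi+\lambda\varphi(\xi)$ is a diffeomorphism for small $|\lambda|$. By Lemma \ref{smooth}, $(\sigma_\lambda,y_\lambda)\in\Sigma\times Y_h$ for small $|\lambda|$, and $j(\lambda,\tau):=\mathcal G(\sigma_\lambda,\tau,y_\lambda)$ is of class $C^1$. The maximum point $\tau_\lambda$ of $j(\lambda,\cdot)$ tends to $\bar\tau$, by uniqueness of the latter. Minimality gives
\[
0\le j(\lambda,\tau_\lambda)-j(0,\bar\tau)\le j(\lambda,\tau_\lambda)-j(0,\tau_\lambda)=\lambda\,\partial_\lambda j(0,\bar\tau)+o(\lambda)
\]
for both signs of $\lambda$. Therefore
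\begin{equation}\label{stat}
\partial_\lambda j(0,\bar\tau)=0,\qquad \partial_\tau j(0,\bar\tau)=0 .
\end{equation}

Set $z:=\Phi_{\bar a}\circ\bar y$ and define a linear functional on $\T$ by
\[
\Lambda(\varphi):=\int_\Omega D\W(x,\nabla z)\cdot\nabla v_\varphi\,dx-\K(v_\varphi),\qquad v_\varphi:=(\nabla\Phi_{\bar a}\,\varphi)\circ\bar y .
\]
By \eqref{stat} with $\sigma_\lambda$ constant, $\Lambda(\varphi)=0$ whenever $\varphi\circ\bar y\in H$. By \eqref{stat} with $y_\lambda$ constant, and since $\K$ vanishes on $\T_0$, we have $\Lambda=0$ on $\mathcal N_{\bar a}$. For any $\varphi\in\T$ we have $\varphi\circ\bar y\in V$, so by (B) $\varphi$ is a sum of fields of these two kinds. Hence $\Lambda=0$ on $\T$.

Finally, $v_\varphi=\tilde\varphi\circ z$ with $\tilde\varphi:=(\nabla\Phi_{\bar a}\,\varphi)\circ\Phi_{\bar a}^{-1}$, and $\varphi\mapsto\tilde\varphi$ is a bijection of $\T$. Thus $z$ satisfies \eqref{EL}. If $k\geq1$, then $\J(\Phi_{\bar\sigma,\tau}\circ\bar y)<\J(z)$ for $\tau\ne\bar\tau$, which gives the last assertion.
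\end{proof}

\section{Existence and strong convergence of equilibria}\label{secmain}

In this section $\Gamma=\emptyset$, condition \eqref{H4} holds, $\LL$ and $\LL_1$ are loads, and $\CC$ and $b$ are given by \eqref{betti}.

\begin{definition}\label{essential}
A nonempty set $Z\subset\CC$ is \emph{essential} if one of the following holds:
\begin{itemize}
\item[(a)] $Z$ consists of one nondegenerate critical point of $b|_\CC$, of any index;
\item[(b)] $Z$ is the set of minimizers of $b$ on a compact subset $U$ of a component of $\CC$, and $Z$ does not meet the boundary of $U$ relative to $\CC$.
\end{itemize}
\end{definition}

Case (b) includes isolated points of $\CC$, strict local minimizers of $b|_\CC$, and the set of minimizers of $b$ on any component of $\CC$.

\begin{theorem}\label{main}
Assume the structural conditions and \eqref{H4}.
\begin{itemize}
\item[(i)] Let $Z$ be essential. For every sufficiently small $h>0$ there is an equilibrium $y_h=R_h(x+hu_h)$ under the load $h\LL+h^2\LL_1$, with $R_h\in SO(N)$, such that as $h\to0$
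\begin{equation}\label{conv}
\dist(R_h,Z)\to0,\qquad\|u_h-u_{R_h}\|\to0,\qquad h^{-2}\I(y_h)-\Q(u_{R_h})\to0 .
\end{equation}
If the points of $Z$ do not maximize $\ell$ on $SO(N)$, or if the index in case {\rm(a)} is positive, then $y_h$ is not a local minimizer of the total energy.

\item[(ii)] Conversely, along a sequence $h\to0$ let $y_h$ be equilibria under $h\LL+h^2\LL_1$ with $\I(y_h)\le Ch^2$. Then $y_h=R_h(x+hu_h)+c_h$ with $R_h\in SO(N)$, $u_h\in H_0$, $c_h\in\R^N$, where, along a subsequence, $R_h$ converges to a critical point $R$ of $b|_\CC$ and $u_h\rightharpoonup u_R$ in $H^1$.
\end{itemize}
\end{theorem}

\begin{proof}
To prove (i) we apply Proposition \ref{minmax} with $H=H_0$ and $\K=h\LL+h^2\LL_1$.

\emph{Step 1: coercivity.} Let $y-x\in H_0$ and $\|y-x\|_{L^\infty}\le r$. The mean value $\bar F$ of $\nabla y$ is symmetric, and $|\bar F-I|\le Cr$ by the divergence theorem. For small $r$ it is positive definite, so $R=I$ maximizes $\bar F\cdot R$ on $SO(N)$ and realizes the minimum in Theorem \ref{rigidity}. Together with \eqref{H4} and Poincar\'e's inequality, this gives \eqref{coerc}.

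\emph{Step 2: splitting of the energy.} Let $0<\eta<1$. There is a linear map $R\mapsto\psi_R$ from $\M$ to $C_c^\infty(\R^N;\R^N)$ such that
\[
\psi_R|_\Omega\in H_0,\qquad\|\psi_R-u_R\|\le\eta|R| .
\]
To obtain it, approximate $u_R$ by smooth fields for $R$ in a basis, subtract their infinitesimal rigid parts, and cut off away from $\overline\Omega$. For $R\in SO(N)$ and small $h$ the map
\[
\Phi_R(\xi):=R\big(\xi+h\psi_R(\xi)\big)
\]
is a diffeomorphism of $\R^N$. Let $y=x+hw\in Y_h$. By \eqref{H1} and Lemma \ref{expansion},
\begin{align*}
h^{-2}\I(\Phi_R\circ y)&=h^{-2}\I(y)+2\Q(w,\psi_R)+\Q(\psi_R)+o(1),\\
h^{-2}\K(\Phi_R\circ y)&=h^{-1}\ell(R)+\LL(Rw)+\LL(R\psi_R)+\LL_1(Rx)+o(1).
\end{align*}
For fixed $\eta$ both errors tend to zero in $C^2(SO(N))$, uniformly in $y\in Y_h$. Indeed the second one is a quadratic polynomial in $R$ with coefficients $O(h)$. By \eqref{uR} we have $\LL(Rw)=2\Q(u_R,w)$ and $\LL(R\psi_R)=2\Q(u_R,\psi_R)$. Subtracting, we obtain
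\begin{equation}\label{split}
h^{-2}\J(\Phi_R\circ y)=-h^{-1}\ell(R)+b(R)+h^{-2}\I(y)+\rho_0(R,y),
\end{equation}
where $\rho_0=2\Q(w,\psi_R-u_R)+\Q(\psi_R-u_R)+o(1)$. Thus
\begin{equation}\label{rho0}
\limsup_{h\to0}\ \sup_{y\in Y_h}\|\rho_0(\cdot,y)\|_{C^2(SO(N))}\le C\eta
\end{equation}
with $C$ independent of $\eta$.

\emph{Step 3: the model saddle.} Let $\pi(\Sph_E)$ be the component of $\CC$ containing $Z$, and let $b_0$ be the value of $b$ on $Z$. In case (a) the Morse lemma gives a chart $\gamma(\sigma',\tau')$ of $\Sph_E$, defined in a neighborhood of $\{|\sigma'|\le r_0,\ |\tau'|\le r_0\}$, such that $Z=\{\pi(\gamma(0,0))\}$ and
\begin{equation}\label{morse}
b\big(\pi(\gamma(\sigma',\tau'))\big)=b_0+m_0(\sigma')-|\tau'|^2,
\end{equation}
with $m_0(\sigma')=|\sigma'|^2$. We set $\Sigma':=\{|\sigma'|\le r_0\}$. In case (b) there is no variable $\tau'$. We let $\gamma$ be the identity of $\Sph_E$ and set $\Sigma':=\pi^{-1}(U)$, $m_0:=b\circ\pi-b_0$ and $r_0:=1$, so that \eqref{morse} still holds.

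With the notation of Lemma \ref{normalform}, put $\sigma=(\sigma',s)$, $\tau=(\tau',t)$ and
\[
\Sigma:=\Sigma'\times\{|s|\le1\},\quad m:=m_0(\sigma')+q_+(s),\quad D:=\{|\tau|\le r_0\},\quad q:=|\tau'|^2+q_-(t).
\]
This is a model saddle, and it does not depend on $h$ or $\eta$. For $a=(\sigma,\tau)$ define
\begin{equation}\label{Ra}
R_a:=P\big(\gamma(\sigma',\tau'),\sqrt h\,s,\sqrt h\,t\big),\qquad\Phi_a:=\Phi_{R_a}.
\end{equation}
For each small $h$ the map $a\mapsto R_a$ is a local diffeomorphism. As $h\to0$ it converges in $C^2$ to $\pi(\gamma(\sigma',\tau'))$. By \eqref{MB} and \eqref{morse},
\[
-h^{-1}\ell(R_a)+b(R_a)=h^{-1}\kappa+b_0+m(\sigma)-q(\tau)+o(1)\qquad\text{in }C^2 .
\]
Given $\eps\le\eps_0$, we conclude from \eqref{split} and \eqref{rho0} that (A) holds if we first choose $\eta\le\eps$ small and then take $h$ small.

\emph{Step 4: transversality.} The tangent vectors $\dot a$ correspond to the matrices $R_aA$ with $A\in\Msk$. Writing $R=R_a$, we see that $\mathcal N_a$ consists of the fields
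\[
\varphi_{A,\zeta}(\xi)=\big(I+h\nabla\psi_R(\xi)\big)^{-1}\big(A\xi+\zeta+hA\psi_R(\xi)+h\psi_{RA}(\xi)\big),\qquad A\in\Msk,\ \zeta\in\R^N .
\]
For $y\in Y_h$ they satisfy $\|\varphi_{A,\zeta}\circ y-(Ax+\zeta)\|\le C_\eta h(|A|+|\zeta|)$. The fields $Ax+\zeta$ form a finite dimensional complement of $H_0$, so (B) holds for small $h$.

\emph{Step 5: conclusion of {\rm(i)}.} For each $\eps\le\eps_0$ and all $h$ below some $h_\eps>0$, Proposition \ref{minmax} gives $\bar a$, $\bar y=x+h\bar w$, and the equilibrium
\[
z=\Phi_{\bar a}\circ\bar y=R(x+hu),\qquad R=R_{\bar a},\quad u=\bar w+\psi_R\circ\bar y .
\]
By \eqref{near} and \eqref{coerc}, $\|\bar w\|\le C\sqrt\eps$. After decreasing $h_\eps$, Lemma \ref{expansion} yields
\[
\|u-u_R\|+|h^{-2}\I(z)-\Q(u_R)|\le C\sqrt\eps
\]
with $C$ independent of $\eps$. By \eqref{near}, \eqref{Ra} and compactness, $\dist(R,Z)\to0$ as $\eps,h\to0$. We obtain \eqref{conv} by letting $\eps=\eps(h)$ tend to zero so slowly that $h<h_{\eps(h)}$. Under either of the additional hypotheses in (i), one of the variables $t$, $\tau'$ is present, so $k\ge1$.

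\emph{Step 6: proof of {\rm(ii)}.} Let $R_h$ realize the minimum in Theorem \ref{rigidity} for $y_h$. Then $R_h^T\int_\Omega\nabla y_h\,dx$ is symmetric. Hence $y_h=R_h(x+hu_h)+c_h$ with $u_h\in H_0$ and $\|u_h\|\le C$. Along a subsequence, $R_h\to R$ and $u_h\rightharpoonup u$.

By \eqref{H1}, $x+hu_h$ is an equilibrium under the load $v\mapsto(h\LL+h^2\LL_1)(R_hv)$. Divide \eqref{EL} by $h$. Its left side becomes the derivative at $\psi=0$ of the left side of \eqref{exp}. Lemma \ref{expansion} then gives
\[
2\Q(u,\varphi)=\LL(R\varphi)\qquad\forall\,\varphi\in C^\infty_c(\R^N;\R^N).
\]
Taking $\varphi=Ax$ on $\Omega$ we find $R\in\CC$, and by density $u=u_R$.

Let $\dot R$ be tangent to $\CC$ at $R=P(e,0,0)$. Write $R_h=P(e_h,s_h,t_h)$ with $(e_h,s_h,t_h)\to(e,0,0)$. Varying only the first argument of $P$, we find vectors $\dot R_h=A_hR_h\to\dot R$, with $A_h\in\Msk$, for which $\ell(\dot R_h)=0$ by \eqref{MB}. Equation \eqref{moment} with $A=A_h$, divided by $h^2$, now reads
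\[
\LL(\dot R_hu_h)+\LL_1(\dot R_hx)+h\LL_1(\dot R_hu_h)=0 .
\]
In the limit, by \eqref{uR}, we get $0=2\Q(u_{\dot R},u_R)+\LL_1(\dot Rx)=-Db(R)[\dot R]$.
\end{proof}

The first consequence applies in particular to the uniform compression of Example \ref{compression}. No rigid motion has to be subtracted from the displacements.

\begin{corollary}\label{stoppelli}
Let $\LL$ be equilibrated with no axis of equilibrium. For all small $h>0$ there are equilibria $x+hv_h$ under the load $h\LL$ such that $v_h\to v$ strongly in $H^1$. The limit $v$ is the only minimizer of $\mathcal E$ which has mean value zero and satisfies Signorini's condition $\LL(Av)=0$ for all $A\in\Msk$.
\end{corollary}

\begin{proof}
The Hessian of $\ell$ on $SO(N)$ at $I$ is $A\mapsto\LL(A^2x)$, so $I$ is isolated in $\CC$. Apply Theorem \ref{main} with $Z=\{I\}$ and $\LL_1=0$, and write $R_h=\exp B_h$ with $B_h\to0$ skew-symmetric. By \eqref{moment},
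\[
\LL(AB_hx)+O(|B_h|^2)=-h\,\LL(AR_hu_h)\qquad\forall A\in\Msk,\ |A|\le1 .
\]
The bilinear form $\LL(ABx)$ is nondegenerate. Hence $B_h/h$ converges to the unique $B\in\Msk$ such that $\LL(A(Bx+u_I))=0$ for all $A\in\Msk$. It follows that $v_h=h^{-1}(R_h-I)x+R_hu_h\to Bx+u_I$.
\end{proof}

For $G\in\M$ let $\LL^G(v):=\int_{\partial\Omega}Gn\cdot v\,d\mathcal H^{N-1}$, so that $\LL^G(Rx)=|\Omega|\,G\cdot R$. The next statement is a counterpart, for nonsmooth data, of the linearization stability of Marsden and Wan \cite{MW}.

\begin{corollary}\label{allloads}
For every equilibrated load $\LL$ there is $G\in\M$ such that, for all small $h>0$, there are equilibria $R_h(x+hu_h)$ under $h\LL+h^2\LL^G$ with $R_h\to I$ and $u_h\to u_I$ strongly in $H^1$.
\end{corollary}

\begin{proof}
Take $G=B+tI$, where $B\in\Msk$ is chosen so that $I$ is a critical point of $-\Q(u_R)-|\Omega|B\cdot R$ on $SO(N)$. Since $-\Tr R=\frac12|R-I|^2-N$ on $SO(N)$, for large $t$ the identity is a strict local minimizer of $b$. Thus $\{I\}\subset\CC$ is essential.
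\end{proof}

\begin{corollary}\label{count}
For small $h$ the number of equilibria under $h\LL+h^2\LL_1$, counted up to translations, is at least the number of components of $\CC$. If $b|_\CC$ is a Morse function, it is at least the number of critical points of $b|_\CC$, hence at least $2$ for $N=2$ and at least $4$ for $N=3$. For every $\LL$, the function $b|_\CC$ is Morse when $\LL_1=\LL^G$, for almost every $G$.
\end{corollary}

\begin{proof}
Disjoint essential sets give different equilibria by \eqref{conv}. A Morse function on the projective space $\pi(\Sph_E)$ has at least $\dim E$ critical points, and these dimensions add up to $d$. By Sard's theorem, a smooth function on a submanifold of a Euclidean space becomes Morse after the addition of almost any linear function.
\end{proof}

The number forty found in \cite{CMW2} for smooth bodies is also reached on nonsmooth ones.

\begin{example}\label{forty}
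Let $N=3$, $\LL_1=0$ and $\V_0(B)=\mu|\sym B|^2+\frac\lambda2(\Tr B)^2$. Positive definiteness gives $\mu>0$ and $\lambda+\mu>0$. Fix $\chi\in C_c^\infty(\Omega)$ with $\int_\Omega\chi^2dx=4$, and for a large integer $\nu$ take
\[
f=0,\qquad g=-\nu^{-1}\sum_{j=1}^3\Delta(\chi\cos\nu x_j)\,\mathbf e_j ,
\]
where $\mathbf e_j$ is the standard basis. This load vanishes on affine maps, so $\CC=SO(3)$. For $R\in\mathcal M^{3\times3}$ set
\[
\tilde u_R:=\nu^{-1}\chi\sum_j\cos(\nu x_j)\,K_j^{-1}R^T\mathbf e_j,\qquad K_j:=\mu I+(\lambda+\mu)\,\mathbf e_j\otimes\mathbf e_j .
\]
The terms of order $\nu$ in $-\mu\Delta\tilde u_R-(\lambda+\mu)\nabla\dv\tilde u_R-R^Tg$ cancel. The others tend to zero weakly in $L^2$, hence strongly in $(H^1)^*$, as $\nu\to\infty$. Therefore $\Q(u_R-\tilde u_R)\to0$, and
\[
\Q(u_R)\to\sum_jR^T\mathbf e_j\cdot K_j^{-1}R^T\mathbf e_j=\frac{|R|^2}\mu-\frac{\lambda+\mu}{\mu(\lambda+2\mu)}\sum_jR_{jj}^2 .
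\]
These are quadratic forms in $R$, so the convergence holds in $C^2(SO(3))$.

For $R=\pi(\omega)$ one has $1+\sum_jR_{jj}^2=4\sum_i\omega_i^4$. The critical points of $\sum_i\omega_i^4$ on $\Sph^3$ are the $80$ points whose nonzero coordinates have equal modulus. They are nondegenerate, and the index is the number of zero coordinates. Hence for large $\nu$ the function $b$ has $40$ nondegenerate critical points: $8$, $16$, $12$ and $4$ of index $0$, $1$, $2$ and $3$. For such $\nu$ and all small $h$ there are at least forty equilibria under $h\LL$.
\end{example}

\begin{remark}
The variables $s$ and $t$ in \eqref{Ra} describe the rotations of order $\sqrt h$ that produce the matrix $A$ in \eqref{F}. The functional $\F$ minimizes over both, while the equilibria of Theorem \ref{main} maximize over $t$. This explains why $\F$ misses them.
\end{remark}

\begin{remark}
When $b|_\CC$ is a Morse function, the two parts of Theorem \ref{main} determine all the limits of equilibria with stored energy $O(h^2)$. The theorem leaves undecided the degenerate critical points not covered by Definition \ref{essential}(b). It does not assert uniqueness, or continuity in $h$. It does not cover the Green--Saint Venant density, which is not polyconvex.
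\end{remark}

\section{Persistence of unstable prestressed equilibria}\label{secift}

We now drop \eqref{H4} and let $\Gamma\subset\partial\Omega$ be any closed set, so that the clamped and free parts of the boundary may meet. The identity is an equilibrium under the load $\LL_0(v):=\int_\Omega S\cdot\nabla v\,dx$. The structural conditions are invariant under orientation preserving bi-Lipschitz changes of reference configuration. Hence any bi-Lipschitz equilibrium whose image is a Lipschitz domain can be put in this form.

We assume a G\aa rding inequality, which excludes instabilities on arbitrarily small scales but allows finitely many buckling modes: there are $c,C,r>0$ such that
\begin{equation}\label{garding}
\X(y)\ge c\|y-x\|^2-C\|y-x\|^2_{L^2}\qquad\text{for }y\in\A,\ \|y-x\|_{L^\infty}\le r .
\end{equation}
We also assume that the linearized problem is nondegenerate:
\begin{equation}\label{nondeg}
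u\in V,\quad\Q(u,v)=0\ \ \forall v\in V\qquad\Longrightarrow\qquad u\in\T_0 .
\end{equation}
Let $V'$ be the $L^2$-orthogonal complement of $\T_0$ in $V$.

\begin{theorem}\label{ift}
Assume the structural conditions, \eqref{garding} and \eqref{nondeg}.
\begin{itemize}
\item[(i)] There are $\delta_0,C>0$ such that, for every load $\LL$ with $\|\LL\|\le\delta_0$, there is an equilibrium $y$ under $\LL_0+\LL$ with $\|y-x\|\le C\|\LL\|$.
\item[(ii)] For every load $\LL$ and all small $h>0$ there are equilibria $x+hv_h$ under $\LL_0+h\LL$ such that $v_h$ converges strongly in $H^1$ to the unique $u\in V'$ with $2\Q(u,\cdot)=\LL$ on $V$.
\end{itemize}
\end{theorem}

\begin{proof}
Taking $y=x+h\varphi$ with $\varphi\in\T$ in \eqref{garding}, and letting $h\to0$, we get $\Q(v)\ge c\|v\|^2-C\|v\|_{L^2}^2$ on $V$. Hence $\Q$ has a complete $L^2$-orthonormal system of eigenfunctions $e_j$ in $V'$, with eigenvalues $\lambda_j\uparrow+\infty$. By \eqref{nondeg} none of them is zero, so $u$ exists and is unique. On
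\[
H:=\Big\{w\in V':\ \int_\Omega w\cdot e_j\,dx=0\ \text{ for }j\le n\Big\}
\]
we have $\lambda_{n+1}\|w\|^2_{L^2}\le\Q(w)\le C\|w\|^2$. We fix $n$ so large that \eqref{garding} implies \eqref{coerc}.

Split $a\in\R^n$ as $(\sigma,\tau)$ according to the sign of $\lambda_j$, so that $\sum_{j\le n}\lambda_ja_j^2=m(\sigma)-q(\tau)$ with $m$ and $q$ positive definite. With the closed unit balls as $\Sigma$ and $D$, this is a model saddle. For $u^a:=u+\sum_ja_je_j$ and $w\in H$,
\begin{equation}\label{exact}
2\Q(w,u^a)+\Q(u^a)-\LL(w+u^a)=-\Q(u)+m(\sigma)-q(\tau).
\end{equation}
Let $0<\eta<1$. Choose compactly supported $\psi_0,\dots,\psi_n\in\T$ with $\|\psi_0-u\|\le\eta$ and $\|\psi_j-e_j\|\le\eta$ for $1\le j\le n$. Set
\[
\psi^a:=\psi_0+\sum_{j=1}^na_j\psi_j,\qquad\Phi_a(\xi):=\xi+h\psi^a(\xi).
\]
Let $\K=\LL_0+h\LL'$, where $\LL'$ is any load with $\|\LL'-\LL\|\le\eta$. Then $\J(z)=\J(x)+\X(z)-h\LL'(z-x)$. By Lemma \ref{expansion} and \eqref{exact}, for $y\in Y_h$,
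\[
h^{-2}\J(\Phi_a\circ y)=h^{-2}\J(x)-\Q(u)+m(\sigma)-q(\tau)+h^{-2}\X(y)+\rho(a,y),
\]
where $\|\rho(\cdot,y)\|_{C^2}\le C\eta+o(1)$ as $h\to0$, uniformly in $y$ and $\LL'$.

The space $\mathcal N_a$ is spanned by the fields $(I+h\nabla\psi^a)^{-1}\psi_j$, $1\le j\le n$, and $(I+h\nabla\psi^a)^{-1}\zeta$, with $\zeta$ in a basis of $\T_0$. Their compositions with $y\in Y_h$ lie within distance $\eta+o(1)$ of $e_j$ and $\zeta$ in $H^1$, and these form a basis of a complement of $H$ in $V$.

Given $\eps\le\eps_0$, conditions (A) and (B) therefore hold for some $\eta=\eta_\eps\le\eps$ and all $h\le h_\eps$. After decreasing $h_\eps$, Proposition \ref{minmax} and \eqref{coerc} give an equilibrium $z$ under $\LL_0+h\LL'$ with
\begin{equation}\label{last}
\|h^{-1}(z-x)-u\|\le C\sqrt\eps,\qquad\text{whenever }h\le h_\eps,\ \|\LL'-\LL\|\le\eta_\eps .
\end{equation}
Taking $\LL'=\LL$ and letting $\eps\to0$ slowly with $h$, we obtain (ii).

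For (i), use \eqref{last} around the zero load, so that $u=0$, with $\eps=\eps_0$. A nonzero load $\LL$ with $\|\LL\|\le\delta_0:=\eta_\eps h_\eps$ can be written as $h\LL'$, where $\|\LL'\|=\eta_\eps$ and $h=\|\LL\|/\eta_\eps\le h_\eps$. Then \eqref{last} gives $\|z-x\|\le C\|\LL\|$.
\end{proof}

The last example shows that the hypotheses hold for states of arbitrarily high index in a body with edges and corners.

\begin{example}
Let $\Omega_0=(0,n)\times(0,1)^{N-1}$, with $n$ an integer, and let $\W_0$ be the density \eqref{model}. Take the homogeneous state $F_0x$ as reference configuration, so that $\Omega=F_0\Omega_0$ up to a translation and $\W(F)=\W_0(FF_0)/\det F_0$. We claim that \eqref{garding} holds for $|F_0-I|\le\delta$, with $\delta$ \emph{independent of} $n$.

Given $\eps>0$, for small $\delta$ and all $B\in\M$ we have
\[
\W_0(F_0+B)-\W_0(F_0)-D\W_0(F_0)\cdot B\ \ge\ c\dist^2(I+B,SO(N))-\eps|B|^2 .
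\]
For $|B|\le1/4$ this follows from the case $F_0=I$ and the uniform continuity of $D^2\W_0$ near $I$. For $|B|>1/4$ it follows from \eqref{H4} for $\W_0$ and the smallness of $\W_0(F_0)$ and $D\W_0(F_0)$. On each of the $n$ unit cubes that form $\Omega_0$, Theorem \ref{rigidity} and Poincar\'e's inequality give
\[
\int|\nabla v|^2\le C_1\int\big(\dist^2(I+\nabla v,SO(N))+|v|^2\big)
\]
with $C_1=C_1(N)$. Adding over the cubes and taking $\eps=c/(2C_1)$ proves the claim.

Now let $\Gamma$ be one end of the bar, and let $F_0$ be the diagonal matrix near $I$ for which $S=-s\,\mathbf e_1\otimes\mathbf e_1$, with $s>0$ small. Pulled back to $\Omega_0$, the form $\Q$ depends analytically on $s$ and is coercive at $s=0$. By the analytic Fredholm theorem, \eqref{nondeg} holds outside a discrete set of values of $s$. By frame indifference,
\[
D^2\W(I)[B,B]\le C|\sym B|^2-s|B\mathbf e_1|^2 .
\]
Testing with $v=\phi(x_1)\mathbf e_2-x_2\phi'(x_1)\mathbf e_1$, we find a negative direction of $\Q$ supported in any portion of the bar of length $C/\sqrt s$. The Morse index is thus at least $c\,n\sqrt s-1$. Theorem \ref{ift} shows that these states, far beyond the first buckling load, persist under every sufficiently small additional dead load.
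\end{example}

\end{document}
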